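# Sharp polynomial-time estimates for transfer learning with ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-hidden-layer ReLU networks whose input weights are fixed and whose biases and output weights are trained. Langevin algorithms are known to solve this problem, with constants exponential in the dimension. We determine what can be achieved in polynomial time. Suppose that each fixed weight vector may be used $M$ times, and that the risk is compared with the best normalized network using each vector once. Then the optimal excess risk is of exact order $M^{-4}$. A convex relaxation followed by randomized rounding attains this order for every bounded data distribution, and improving on it is NP-hard. In particular, unless NP = RP, the dimension dependence of the known bounds cannot be made polynomial, for TUSLA or for any other algorithm. The same reduction shows that, for every finite family of neurons, relaxation and rounding is optimal among polynomial-time algorithms up to a factor of two in the width. For neurons with $p$ trainable input weights, the optimal order is $M^{-1-3/p}$ up to logarithms.

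## 1. Introduction

This paper concerns the computational cost of a non-convex stochastic optimization problem from transfer learning. Let $c_1,\dots,c_K$ be fixed (pre-trained) input weights, each used by $M$ neurons, and let $\sigma(t)=\max\{t,0\}$. Consider the network

$$\mathfrak N(\theta,z)=\sum_{k=1}^K\sum_{i=1}^M W_{ki}\,\sigma(\langle c_k,z\rangle+b_{ki}),\qquad \theta=(W,b)\in\mathbb R^d,\quad d=2MK. \tag{1}$$

Given independent samples of $(Y,Z)$, the task is to

$$\text{minimize}\quad u(\theta):=\mathbb E[(Y-\mathfrak N(\theta,Z))^2]+\tfrac{\eta}{6}|\theta|^6 . \tag{2}$$

The stochastic gradient of (2) is discontinuous and grows super-linearly. Lim, Neufeld, Sabanis and Zhang [15] showed that the tamed unadjusted stochastic Langevin algorithm (TUSLA) of [17] nevertheless solves it when $Z$ has bounded conditional densities. With stepsize $\lambda\le\lambda_{\max}$ and inverse temperature $\beta$, their Theorem 2.11 gives

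$$\mathbb E[u(\theta_n^\lambda)]-\inf u\le C_7e^{-C_6\lambda n}+C_8\lambda^{1/4}+C_9/\beta. \tag{3}$$

The constants $C_7,C_8$ are exponential in $d$. In [15, Remark 2.12] this is traced to a single contraction estimate, whose improvement would make all constants polynomial. Later work treats other tamed schemes and weaker regularity [16, 18, 24], and gradient methods that train only the biases are studied in [9, 14]. These works do not decide whether (2) can be solved in polynomial time.

Two questions arise. Is training easy once suitable input weights are known? If it is not, how much accuracy does additional width buy?

We answer both. The benchmark is the best network with one neuron for each $c_k$ and output weights of Euclidean norm at most one. With unlimited time, $M=1$ suffices to match it. Theorem 2.1 shows that in polynomial time the smallest achievable excess risk is of order $M^{-4}$, uniformly in $K$. The hard instances have orthonormal input weights, are arbitrarily close to realizable, and satisfy the assumptions of [15]. Theorem 2.4 gives the general principle: for any finite family of neurons, the polynomial-time excess risk is determined, up to doubling $M$, by a rounding problem for a single feature.

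Hardness of network training goes back to Blum and Rivest [6]; see [11] for ReLU networks. In those results the input weights are trained. If only the output layer is trained, the problem is convex, and [3] gives conditional quadratic lower bounds on its running time. Closer to our setting, Foster, Karloff and Thaler [10] show that sparse linear regression remains hard when the prescribed sparsity may be exceeded by a large factor. To our knowledge, matching upper and lower bounds on the error as a function of that factor were not known, either there or for (1).

Our upper bounds use classical tools: convex neural networks [2], Maurey's sampling argument [20, 4], and its stratified, moment-preserving refinements [7, 23]. The main contribution is the lower bound. It starts from Chan's theorem [8] and uses the generalized von Neumann inequality [12]. Gowers norms were applied to the Hadamard predicate in [22], and the view that no assignment can bias the pattern seen by a constraint is developed in [1]. Turning the gap of a relaxation into hardness is in the spirit of Raghavendra's theorem [21], although we do not use Unique Games.

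Section 2 states the main results and Section 3 gives two applications. Their proofs are in Sections 4 and 5, with the auxiliary results proved in Appendix A.

We use the following notation. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$. For a probability measure $\rho$, we write $\rho(g)=\int g\,d\rho$ and $\|g\|_\rho^2=\rho(g^2)$. The law of a random variable $\xi$ is $\mathcal L(\xi)$, and $\mathcal W_1$ is the Wasserstein-1 distance for the $\ell^1$ norm. To *clip* a number at $R$ is to project it onto $[-R,R]$.

## 2. Assumptions and main results

Let $\mathcal D$ be a family of measurable real functions, called neurons, on a space $\mathcal T$. An *instance* is an integer $K$ together with the law of $(Y,T_1,\dots,T_K)\in\mathbb R\times\mathcal T^K$. The $T_k$ are the fixed features. A *network* and its risk are

$$f=\sum_{k=1}^K g_k(T_k),\qquad \mathcal R(f)=\mathbb E[(Y-f)^2],$$

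where each $g_k$ is a constant plus a finite linear combination of neurons. Let $\Sigma_M$ be the set of such functions with at most $M$ neurons. We call $f$ an *$M$-network* if every $g_k$ lies in $\Sigma_M$. Its coefficients are unrestricted.

A *reference network* has the form $\sum_k W_k\phi_k(T_k)$ with $\phi_k\in\mathcal D$ and $|W|\le1$. We denote by $\mathcal R^*$ the infimum of the risk over reference networks.

The *ReLU model* is

$$\mathcal T=[0,1],\qquad \mathcal D=\{\sigma(\cdot-s):s\in[0,1]\},\qquad T_k=\langle c_k,Z\rangle .$$

Bounded features can be brought into $[0,1]$ by a shift and a scaling. On $[0,1]$, the function $\sigma(\cdot+b)$ lies in $\Sigma_1$ for every real $b$. Hence every network (1) is an $M$-network.

### 2.1. Assumptions

The first assumption fixes the scale and is in force throughout.

**Assumption 1.** We have $|\phi|\le1$ for all $\phi\in\mathcal D$, and $|Y|\le\sqrt K$.

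The bound on $Y$ is the one satisfied by reference networks. The features may be arbitrarily dependent.

Algorithms are randomized and draw independent samples, of which they read polynomially many bits. Our lower bounds also hold if they are given an explicit description of the law. An algorithm has *accuracy $\varepsilon$* if its output satisfies $\mathbb E[\mathcal R(\hat f)]\le\mathcal R^*+\varepsilon$ on every instance. To exclude algorithms we use the standard complexity assumption.

**Assumption 2.** $\mathrm{NP}\neq\mathrm{RP}$.

### 2.2. Main results

**Theorem 2.1.** *Consider the ReLU model. There is an absolute constant $C$ such that the following holds with $c=2\cdot10^{-6}$.*

*(i) An algorithm running in time polynomial in $K$ and $M$ returns a network of the form (1) and has accuracy $CM^{-4}$.*

*(ii) Fix $M\ge1$ and $\delta>0$. It is NP-hard to distinguish between:*

- *instances on which some reference network has risk at most $\delta$;*
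- *instances on which every network with at most $MK$ neurons, shared among the features in any way, has risk greater than $cM^{-4}$.*

*In these instances $c_1,\dots,c_K$ is the standard basis, and $Y$ is a Lipschitz function of $Z$ with variance at most one. The input $Z$ has an explicit positive density on $[0,1]^K$ whose logarithm is $K$-Lipschitz in each coordinate.*

*(iii) Under Assumption 2, no polynomial-time algorithm returns a network with at most $MK$ neurons and expected risk at most $cM^{-4}$ on all instances of the first kind.*

For the regularized problem this has the following consequence.

**Corollary 2.2.** *Let Assumption 2 hold and fix $M\ge1$. There are instances of (2) with $\eta=K^{-4}$, satisfying the hypotheses of [15, Corollary 3.2] with constants polynomial in $d$, on which no polynomial-time algorithm achieves*

$$\mathbb E[u(\hat\theta)]-\inf u\le10^{-6}M^{-4}.$$

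*For any fixed $\eta>0$, the same holds with right-hand side $10^{-6}M^{-4}K^{-8}$.*

**Remark 2.3.** On these instances the constant $C_9$ in (3) is $O(d\log(\beta d))$ for $\beta\ge1$. If $1/C_6$, $C_7$, $C_8$ and $1/\lambda_{\max}$ were polynomial in $d$ and $\beta$, TUSLA would reach the excluded accuracy in polynomially many steps. The obstacle noted in [15, Remark 2.12] therefore belongs to the problem itself.

Training the biases is necessary for the rate $M^{-4}$. Take $K=1$ and $T_1$ uniform. Any $M$ biases fixed in advance leave an interval of length at least $1/(M+1)$ without a kink. If $s$ is its midpoint and $Y=\sigma(T_1-s)$, the risk is at least $(M+1)^{-3}/192$.

We turn to general neurons. Let $P$ be the convex hull of $\mathcal D\cup(-\mathcal D)$. An *$M$-rounding* of $g\in P$ is a random element $\tilde g$ of $\Sigma_M$, taking finitely many values, with $\mathbb E\tilde g=g$. Define

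$$\Gamma_M:=\sup_{g\in P}\ \inf_{\tilde g}\ \sup_{t\in\mathcal T}\operatorname{Var}\tilde g(t),$$

where the infimum is over the $M$-roundings of $g$. This quantity involves a single feature and no notion of computation. Let $\mathsf E_M$ be the infimum of the accuracies of algorithms that return $M$-networks in time polynomial in $K$.

**Theorem 2.4.** *Let $\mathcal T$ and $\mathcal D$ be finite, and let the neurons take rational values. Under Assumption 2, for every $M\ge1$,*

$$\Gamma_{2M}\le\mathsf E_M\le\Gamma_M .$$

**Remark 2.5.** The lower bounds are worst-case statements over data distributions. They hold for each fixed $M$ as $K$ grows, and the size of the reduction depends on $M$ and $\delta$. We do not claim them for $M$ growing polynomially with $K$, or for exactly realizable data.

## 3. Applications

### 3.1. Partly trainable input weights

Suppose that each neuron may move its input weights within a fixed $p$-dimensional subspace. This corresponds to

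$$\mathcal T=[0,1]^p,\qquad \mathcal D=\{\sigma(\langle w,\cdot\rangle+b):|w|_1+|b|=1\}.$$

By homogeneity, networks may use arbitrary $(w,b)$.

**Proposition 3.1.** *Fix $p\ge2$ and consider instances in which every $T_k$ has a density bounded by $L\ge3/2$. There are $c_p,C_p>0$ with the following properties.*

*(i) An algorithm running in time polynomial in $K$ and $M$ returns an $M$-network and has accuracy $C_pLM^{-1-3/p}$.*

*(ii) Under Assumption 2, for each fixed $M\ge2$, no polynomial-time algorithm using at most $MK$ neurons has accuracy $c_p(M\log^2M)^{-1-3/p}$.*

*Proof.* See Section 5.

The exponent is the approximation rate of shallow ReLU networks found in [23]. Here it describes a computational limit, since the benchmark itself needs only one neuron per feature.

### 3.2. Sparse linear regression

Let $\mathcal T=\{-1,1\}^N$ and let $\mathcal D$ consist of the coordinate functions. This is linear regression with $K$ groups of $N$ covariates. The benchmark selects one covariate from each group, and the algorithm may select $M$.

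**Proposition 3.2.** *Under Assumption 2, we have $\frac1{2M}-\frac1N\le\mathsf E_M\le\frac1M$.*

*Proof.* See Section 5.

Thus, as $N\to\infty$, no polynomial-time algorithm improves on Maurey's sampling bound by more than a factor of two.

## 4. Proof overview of the main results

The upper bounds come from minimizing the risk over a convex class and rounding each feature independently. Since the rounding is unbiased, the errors of different features add in variance, however dependent the features are.

For the lower bounds, take a function $g\in P$ that is hard to round. We build an instance in which feature $j$ must fit $g+G_j^x$, where $G_j^x$ is linear in a vector $x$ chosen by the network. If a given Boolean formula is satisfiable, some $x$ turns almost every $g+G_j^x$ into a single neuron. If it is not, then for every bounded $x$ the law of $G_j^x$ over a random $j$ is almost symmetric. In that case we can pair features with nearly opposite perturbations. Averaging their two fitted functions approximates $g$ with $2M$ neurons.

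### 4.1. An auxiliary constraint system

Let $q=2^\ell\ge4$, $\mathbb F=\mathbb F_2^\ell$ and $\mathbb F^*=\mathbb F\setminus\{0\}$. The (Hadamard) *codewords* are

$$\chi_s=\big((-1)^{\langle a,s\rangle}\big)_{a\in\mathbb F^*},\qquad s\in\mathbb F .$$

A *block* $j$ over a finite set $V$ consists of distinct variables $v(j,a)\in V$ and signs $\varsigma(j,a)\in\{-1,1\}$, for $a\in\mathbb F^*$. For $x\in\mathbb R^V$ set

$$\xi_j^x(a)=\varsigma(j,a)\,x_{v(j,a)}.$$

An *orbit* consists of the $q$ blocks obtained from one block by multiplying its sign vector by each codeword.

**Lemma 4.1.** *Fix $q$ and $\alpha>0$. From a Boolean formula one can compute in polynomial time a set $V$ and a list $B$ of blocks, partitioned into orbits, with the following properties. Here $I$ is uniform on $B$.*

*(i) If the formula is satisfiable, there is $x\in\{-1,1\}^V$ for which $\xi_I^x$ is a codeword with probability at least $1-\alpha$.*

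*(ii) If it is unsatisfiable, then $\mathcal W_1(\mathcal L(\xi_I^x),\mathcal L(-\xi_I^x))\le\alpha$ for every $x\in[-1,1]^V$.*

*Proof.* See Appendix A.1.

The next result transfers this symmetry to networks. It applies to the ReLU model and the model of Section 3.1, with $\rho$ uniform on $\mathcal T$. It also applies to any finite rational model with a nonconstant neuron, with $\rho$ rational and of full support.

**Proposition 4.2.** *Let $g$ lie in the $L^2(\rho)$-closure of $P$, and let $\delta\in(0,1)$. There is a polynomial-time map from Boolean formulas to efficiently samplable instances satisfying Assumption 1, and a polynomial-time test on networks, with the following properties. A network that passes the test is called balanced.*

*(i) If the formula is satisfiable, some reference network has risk at most $\delta$.*

*(ii) If it is unsatisfiable, every network is balanced.*

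*(iii) Let $f=\sum_kg_k(T_k)$ be balanced with $\mathcal R(f)\le2$. Then there are random indices $I,J$, each uniform on a set of at least $K/2$ features, and a finitely valued random function $\tilde g\in\operatorname{span}(1,g_I,g_J)$ such that*

$$\mathbb E\|\tilde g-g\|_\rho^2\le\mathcal R(f)+\delta .$$

*In addition, either one of the following can be arranged.*

*(a) In (iii), $\|\mathbb E\tilde g-g\|_\rho\le\delta$.*

*(b) Every $T_k$ has density at most $3/2$ with respect to $\rho$. In the ReLU model, the instances have the regularity stated in Theorem 2.1(ii).*

*Proof.* See Appendix A.2.

**Remark 4.3.** Let $0\le\gamma'<\gamma$ be constants. Suppose that all balanced networks in some class have risk at least $\gamma$. Suppose also that, for satisfiable formulas, a polynomial-time algorithm returns a network in that class with expected risk at most $\gamma'$. Then $\mathrm{NP}=\mathrm{RP}$.

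Indeed, run the algorithm and accept if it returns a network that is not balanced. An unsatisfiable formula is never accepted. By Markov's inequality, a satisfiable one is accepted with probability at least $1-\gamma'/\gamma$.

### 4.2. Preliminary estimates

**Lemma 4.4.** *Let $\mathcal D_0\subset\mathcal D$ have $N$ elements. In time polynomial in $K$, $N$ and $1/\varepsilon$ one can compute a network $f=\sum_kA_kg_k(T_k)$ with $g_k\in\operatorname{conv}(\pm\mathcal D_0)$ and $\sum_kA_k^2\le1$, whose expected risk exceeds that of every reference network over $\mathcal D_0$ by at most $\varepsilon$.*

*Given $f$, let $\tilde g_k$ be independent roundings of $g_k$, and let $\tilde f=\sum_kA_k\tilde g_k(T_k)$. Then*

$$\mathbb E[\mathcal R(\tilde f)\mid f]\le\mathcal R(f)+\max_k\int\operatorname{Var}\tilde g_k(t)\,\mathcal L(T_k)(dt). \tag{4}$$

**Lemma 4.5.** *In the ReLU model, every $g\in P$ has an $M$-rounding with $\operatorname{Var}\tilde g(t)\le(16/M)^4$ for all $t$. It can be sampled in polynomial time.*

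*Proofs.* See Appendix A.3.

### 4.3. Proof of the main theorems

**Proof of Theorem 2.1.** For (i), let $\mathcal D_0$ consist of the neurons with kinks on a grid of spacing $h=1/(KM^4)$. Moving the kinks of a reference network to the grid changes its values by at most $h\sqrt K$, and its risk by at most $4Kh=4M^{-4}$. Apply Lemma 4.4 with $\varepsilon=M^{-4}$, and then Lemma 4.5. Neither construction introduces a constant term, so the result has the form (1).

For (ii) and (iii), we may assume $\delta\le10^{-7}M^{-4}$. Apply Proposition 4.2(b) to

$$g(t)=\tfrac12t^2=\int_0^1\sigma(t-s)\,ds .$$

On an interval of length $h$, the integrated squared distance from $g$ to the affine functions is $h^5/720$. An element of $\Sigma_n$ is affine on each of $n+1$ intervals covering $[0,1]$. By convexity of $h\mapsto h^5$,

$$\|\tilde g-g\|_\rho^2\ge\frac{1}{720(n+1)^4}\qquad\text{for }\tilde g\in\Sigma_n .$$

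Let $f$ be balanced, with at most $MK$ neurons and risk at most $2$. The expected number of neurons in $g_I$ is at most $2M$, and likewise for $g_J$. Jensen's inequality gives

$$\mathcal R(f)\ge\frac1{720(4M+1)^4}-\delta\ge2.1\cdot10^{-6}M^{-4}.$$

The same bound is trivial if $\mathcal R(f)>2$. Now (ii) follows from Proposition 4.2(i) and (ii), and (iii) follows from Remark 4.3. ∎

**Proof of Corollary 2.2.** Take the instances of Theorem 2.1 with $\delta=10^{-7}M^{-4}$. A density on $[0,1]$ with $K$-Lipschitz logarithm is at most $2K$. Hence the conditional density of each coordinate of $Z$ given the others is at most $2K$. Also $Y=y(Z)$ with $|y|\le\sqrt K$. These are the hypotheses of [15, Corollary 3.2], with polynomial constants.

A reference network, padded with zero parameters, has $|\theta|^2\le K+1$. On instances of the first kind with $K$ large,

$$\inf u\le\delta+K^{-4}(K+1)^3/6\le10^{-6}M^{-4}.$$

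Since $u$ dominates the risk, the stated accuracy would contradict Theorem 2.1(iii).

For fixed $\eta$, replace $c_k$ by $K^{-2}c_k$ and $Y$ by $K^{-4}Y$. At the parameter $K^{-2}\theta$, the new objective equals

$$K^{-8}\Big(\mathbb E[(Y-\mathfrak N(\theta,Z))^2]+\tfrac{\eta}{6}K^{-4}|\theta|^6\Big),$$

and the same argument applies. ∎

**Proof of Theorem 2.4.** *Upper bound.* Fix $\delta>0$. Triangulate the polytope $P$ by rational simplices of diameter at most $\delta$ in the supremum norm. For each vertex, fix an $M$-rounding whose variance is everywhere at most $\Gamma_M+\delta$. These roundings can be taken rational: once the neurons used by each outcome $\tilde g_i$ are fixed, unbiasedness is a rational linear condition on the probabilities $\pi_i$ and the products $\pi_i\tilde g_i$. This finite table does not depend on the instance.

To round $g\in P$, draw a vertex of its simplex according to the barycentric coordinates, and round that vertex. The variance is at most $\Gamma_M+\delta+\delta^2$. Lemma 4.4 now gives $\mathsf E_M\le\Gamma_M$.

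*Lower bound.* Sampling one signed neuron shows that $\Gamma_{2M}\le1$. Suppose that an algorithm has accuracy $\varepsilon\ge0$, and that $\varepsilon<\gamma<\gamma_1<\Gamma_{2M}$.

For fixed $g$, the vectors $(\operatorname{Var}\tilde g(t))_{t\in\mathcal T}$ of its $2M$-roundings form a convex set, because roundings can be mixed. By the minimax theorem there are $g\in P$ and a probability measure $\rho$ such that

$$\mathbb E\|\tilde g-g\|_\rho^2\ge\gamma_1\qquad\text{for every $2M$-rounding $\tilde g$ of $g$}. \tag{5}$$

As $\gamma_1<\Gamma_{2M}$, we may take $\rho$ rational and of full support. Since $\Gamma_{2M}>0$, some neuron is nonconstant.

We claim that, for small $\delta$, every finitely valued random $\tilde g\in\Sigma_{2M}$ with $\|\mathbb E\tilde g-g\|_\rho\le\delta$ satisfies $\mathbb E\|\tilde g-g\|_\rho^2>\gamma$. Suppose that $\tilde g$ violates this. The bias $g-\mathbb E\tilde g$ lies in the finite-dimensional span of $\mathcal D\cup\{1\}$. It is therefore the mean of a finitely valued random $\tilde h\in\Sigma_1$ with $\|\tilde h\|_\rho\le C'\delta$, where $C'$ depends only on $\mathcal D$ and $\rho$.

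Return $\tilde g/(1-\delta)$ with probability $1-\delta$, and $\tilde h/\delta$ otherwise. This is a $2M$-rounding of $g$ with mean squared error at most $\gamma+O(\delta)$. For small $\delta$ it contradicts (5), which proves the claim.

Take such a $\delta$ with $\varepsilon+2\delta<\gamma$, and apply Proposition 4.2(a). For an $M$-network, $\operatorname{span}(1,g_I,g_J)\subset\Sigma_{2M}$. Hence every balanced $M$-network has risk at least $\gamma-\delta$. For satisfiable formulas, the algorithm has expected risk at most $\varepsilon+\delta<\gamma-\delta$. By Remark 4.3 this contradicts Assumption 2. ∎

## 5. Proof of results in Section 3

**Proof of Proposition 3.1.** Constants denoted by $C_p$ or $c_p$ may change from line to line.

(i) As in Theorem 2.1, apply Lemma 4.4 to a net of neurons of polynomial size. It remains to round a function $g=\int\sigma(\langle w,\cdot\rangle+b)\,d\nu$, where $\nu$ is finitely supported and has total variation at most one.

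Let $n\ge1$ and $h=n^{-1/p}$. Partition the $p$-dimensional parameter set into at most $C_pn$ cells of $\ell^1$-diameter at most $h$. Split $\nu$ into at most $C_pn$ pieces, each of one sign, of mass at most $1/n$, and supported in one cell.

The measures with the same sign, mass and barycentre as a given piece, and carried by its support, form a polytope. Its vertices have at most $p+2$ atoms. By Carathéodory's theorem we can replace each piece, independently and in polynomial time, by a random vertex whose mean is that piece.

Fix $(w,b)$ in the cell of a piece. If $|\langle w,t\rangle+b|>h$, all neurons of the cell are active at $t$ or all are inactive. The replacement then causes no error at $t$. Otherwise the error is at most $2h/n$.

The set $\{t:|\langle w,t\rangle+b|\le h\}$ has volume at most $8ph$. This is clear if $|w|_1\ge1/4$, and otherwise $|\langle w,t\rangle+b|\ge1/2$ on the cube. Thus the last term of (4) is at most

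$$C_p\,n\,(h/n)^2\,Lh=C_pLn^{-1-3/p}.$$

Take $n=\lfloor c_pM\rfloor$. If this is zero, sample a single neuron instead.

(ii) We use three known facts.

- For small $\varepsilon$, the logarithm of the $\varepsilon$-covering number of $P$ in $L^2(\rho)$ is at least $c_p\varepsilon^{-2p/(p+3)}$. This is the entropy bound of [23] for a ball, transferred to the cube by restriction and an affine change of variables.
- The class $\Sigma_n$ has pseudo-dimension at most $C_pn\log n$ for $n\ge2$ [5].
- A $[-1,1]$-valued class of pseudo-dimension $D$ has $L^2(\rho)$ covering number at most $(C/\varepsilon)^{CD}$ [13].

Clipping at $1$ increases neither the pseudo-dimension nor the distance to an element of $P$. So if all of $P$ is within $\varepsilon$ of $\Sigma_{8M}$, then

$$\varepsilon^{-2p/(p+3)}\le C_pM\log M\,\log(C/\varepsilon).$$

This fails for $\varepsilon^2=c_p(M\log^2M)^{-1-3/p}$ with $c_p$ small. Hence some $g\in P$ is at distance at least this $\varepsilon$ from $\Sigma_{8M}$.

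Apply Proposition 4.2(b) with $\delta=\varepsilon^2/8$. For a network with at most $MK$ neurons, Markov's inequality gives $\tilde g\in\Sigma_{8M}$ with probability at least $1/2$. Balanced networks of this size therefore have risk at least $3\varepsilon^2/8$. Remark 4.3 excludes accuracy $\varepsilon^2/8$. ∎

**Proof of Proposition 3.2.** Averaging $M$ independently sampled signed neurons gives $\Gamma_M\le1/M$.

Next let $g(t)=N^{-1}\sum_it_i$, and let $\rho$ be uniform. A $2M$-rounding $\tilde g=a_0+\sum_ia_it_i$ of $g$ satisfies $\mathbb E\sum_{i\ge1}a_i=1$. By orthonormality and the Cauchy–Schwarz inequality,

$$\mathbb E\|\tilde g-g\|_\rho^2\ge\mathbb E\sum_{i\ge1}a_i^2-\frac1N\ge\frac1{2M}\,\mathbb E\Big(\sum_{i\ge1}a_i\Big)^2-\frac1N\ge\frac1{2M}-\frac1N .$$

The result follows from Theorem 2.4. ∎

## Appendix A. Proof of auxiliary results

### A.1. Proof of Lemma 4.1

Let $\mathbb V=\mathbb F_2^n$ with $n\ge2$, and put $\mathbb V^*=\mathbb V\setminus\{0\}$ and $k=2^n-1$. The Hadamard code

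$$H=\{((-1)^{\langle y,s\rangle})_{y\in\mathbb V^*}:s\in\mathbb V\}$$

is a subgroup of $\{-1,1\}^k$ whose coordinates are uniform and pairwise independent.

A *partite system* has disjoint sets of variables $V_y$, $y\in\mathbb V^*$, with union $V$, and a list of constraints. A constraint $e$ specifies a variable $v(e,y)\in V_y$ and a sign $\varsigma(e,y)$ for every $y$. Put $\zeta_e^x(y)=\varsigma(e,y)x_{v(e,y)}$. An assignment $x\in\{-1,1\}^V$ satisfies $e$ if $\zeta_e^x\in H$.

We use Chan's theorem for this subgroup [8, Theorems 1.1 and 5.4]:

> For fixed $n$ and $\varepsilon>0$, it is NP-hard to distinguish partite systems in which some assignment satisfies a fraction at least $1-\varepsilon$ of the constraints from those in which every assignment satisfies a fraction at most $|H|2^{-k}+\varepsilon$.

Weights on constraints can be replaced by repetitions at an arbitrarily small cost in $\varepsilon$.

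For each constraint $e$ and each injective linear map $A:\mathbb F\to\mathbb V$, form the block with variables $v(e,Aa)$ and signs $\varsigma(e,Aa)$. Put its orbit in $B$. Composing an element of $H$ with $A$ gives a codeword, so (i) holds if $\varepsilon\le\alpha$. From now on suppose that the system is of the second kind.

**Step 1: parities.** Negating all variables in some of the parts multiplies every $\zeta_e^x$ by the same sign vector, which can be chosen freely. Hence, for each assignment and a uniform $e$, every coset of $H$ contains $\zeta_e^x$ with probability at most $|H|2^{-k}+\varepsilon$. The law of this coset is thus within $2^k\varepsilon$ of uniform in total variation.

If $S\subset\mathbb V^*$ is nonempty and sums to zero, then $\zeta\mapsto\prod_{y\in S}\zeta(y)$ is a nontrivial character that is constant on cosets. Consequently

$$\Big|\mathbb E_e\prod_{y\in S}\zeta_e^x(y)\Big|\le2^{k+1}\varepsilon . \tag{6}$$

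By multilinearity, (6) holds for all $x\in[-1,1]^V$.

**Step 2: Gowers norms.** Put $r=q-2\ge2$ and $\zeta_e^x(0)=0$. For $F:\mathbb V\to\mathbb R$, recall that

$$\|F\|_{U^r}^{2^r}=\mathbb E_{y_0,\dots,y_r}\prod_{\omega\in\{0,1\}^r}F(y_0+\omega_1y_1+\dots+\omega_ry_r)\ge0 .$$

If $y_0,\dots,y_r$ are linearly independent, the $2^r$ points are distinct, nonzero, and sum to zero. Independence fails with probability at most $2^{q-n}$. By (6) and Jensen's inequality,

$$\mathbb E_e\|\zeta_e^x\|_{U^r}\le\big(2^{k+1}\varepsilon+2^{q-n}\big)^{2^{-r}}=:\varepsilon_1\qquad\text{for }x\in[-1,1]^V. \tag{7}$$

**Step 3: odd moments.** Let $A:\mathbb F\to\mathbb V$ be a uniformly random linear map. For functions $F_a:\mathbb V\to[-1,1]$ and any $a_0\in\mathbb F^*$, the generalized von Neumann inequality states that

$$\Big|\mathbb E_A\prod_{a\in\mathbb F^*}F_a(Aa)\Big|\le\|F_{a_0}\|_{U^r}. \tag{8}$$

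We recall its proof. For each of the $r$ elements $a\in\mathbb F^*\setminus\{a_0\}$, choose a linear functional $l_a$ on $\mathbb F$ with $l_a(a)=0$ and $l_a(a_0)=1$. Replace $A$ by $A+\sum_al_a(\cdot)y_a$, with independent uniform $y_a\in\mathbb V$. This preserves its law. The factor indexed by $a\ne a_0$ does not depend on $y_a$, and the remaining factor is $F_{a_0}(Aa_0+\sum_ay_a)$. One application of Cauchy–Schwarz for each $y_a$ gives (8).

Consider a monomial $\prod_a\xi(a)^{m_a}$ of odd total degree. Some exponent $m_{a_0}$ is odd. For that exponent, $(\zeta_e^x)^{m_{a_0}}=\zeta_e^{x'}$ with $x'_v=x_v^{m_{a_0}}$. So (7) and (8) bound the mean of $\prod_a\zeta_e^x(Aa)^{m_a}$ by $\varepsilon_1$ in absolute value.

Conditioning on $A$ being injective changes this mean by at most $2q2^{-n}$. Multiplying the signs by a fixed codeword can only change its sign. Therefore every moment of $\xi_I^x$ of odd degree is at most

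$$\varepsilon_2:=\varepsilon_1+2q2^{-n}$$

in absolute value. Choosing first $n$ large and then $\varepsilon$ small makes $\varepsilon_2$ arbitrarily small.

**Step 4: symmetry.** If $\varepsilon_2$ is small enough in terms of $q$ and $\alpha$, every law on $[-1,1]^{q-1}$ with this moment property is within $\alpha$ of its reflection in $\mathcal W_1$. Otherwise, compactness would give a law with vanishing odd moments at distance at least $\alpha$ from its reflection. This is impossible, since compactly supported laws are determined by their moments. This proves (ii). ∎

### A.2. Proof of Proposition 4.2

**Step 1: constants.** Choose $q=2^\ell\ge4$, a rational $\vartheta\in(0,1)$, and functions $\phi_s\in\pm\vartheta\mathcal D$, $s\in\mathbb F$, with rational parameters, such that

$$g_0:=\frac1q\sum_s\phi_s\qquad\text{satisfies}\qquad\|g_0-g\|_\rho\le\delta/10 .$$

Fix a nonconstant neuron $\phi^\circ$; in the ReLU models take the first coordinate of $t$. Set

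$$\psi=\tfrac12\big(\phi^\circ-\rho(\phi^\circ)\big),\qquad\omega=\rho(\psi^2)>0 .$$

Then $|\psi|\le1$, $\rho(\psi)=0$ and $\rho(\phi^\circ\psi)=2\omega$.

Let $\tau\in(0,1/2)$ be rational and sufficiently small in terms of $\delta,\vartheta,\omega$. Choose an integer $R$, and then a rational $\alpha>0$, so that

$$\frac{8q}{\tau R^2}+\frac{R\alpha}{\tau}\le\tau,\qquad\alpha(q+1)^2\le\tau . \tag{9}$$

None of these constants depends on the formula.

Apply Lemma 4.1 and discard unused variables. Let $\mu$ be the law of $v(j,a)$ for uniform $(j,a)\in B\times\mathbb F^*$, and write $|x|_\mu^2=\sum_v\mu_vx_v^2$. Put

$$\Lambda=\frac3\tau\sum_v\frac1{\mu_v},\qquad L_v=2\Big\lceil\frac{\Lambda^2}{\tau\mu_v}\Big\rceil .$$

Repeat the list $B$ until $m=|B|$ is a perfect square that is at least $\max\{\sum_vL_v,\tau^{-2}\}$. This changes neither $\mu$ nor the conclusions of Lemma 4.1, and all sizes remain polynomial.

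Define

$$\hat\phi_a=\frac1q\sum_s\chi_s(a)\phi_s,\qquad G_j^x=\sum_{a\in\mathbb F^*}\xi_j^x(a)\hat\phi_a .$$

We have $|\hat\phi_a|\le1$. Orthogonality of characters gives

$$\xi_j^x=\chi_s\ \Longrightarrow\ g_0+G_j^x=\phi_s,\qquad\qquad\sum_{j\in O}G_j^x=0\ \text{ for every orbit }O. \tag{10}$$

**Step 2: the instance.** There is one feature $T_j$ for each $j\in B$. For each $v\in V$ there are further features $T_{v,i}$, $1\le i\le L_v$. Thus $K=m+\sum_vL_v\le2m$.

Let $\kappa=1/\tau$ for variant (a), and $\kappa=0$ for variant (b). With probability $1-\kappa/m$, draw $T_B=(T_j)_{j\in B}$ with independent coordinates of law $\rho$. Otherwise set all $T_j$ equal to a single sample from $\rho$. Put

$$Y=m^{-1/2}\sum_jg_0(T_j),$$

so that $|Y|\le\sqrt K$. Define functions $\Phi_v$ of $T_B$ by the identity

$$\sum_vx_v\Phi_v=m^{-1/2}\sum_jG_j^x(T_j)\qquad\text{for all }x\in\mathbb R^V,$$

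and let $\bar\Phi_v$ be $\Phi_v$ clipped at $\Lambda$. Given $T_B$, draw the $T_{v,i}$ independently, with densities

$$1+(-1)^i\,\frac{\bar\Phi_v}{2\Lambda}\,\psi(t)\ \in\ [\tfrac12,\tfrac32] \tag{11}$$

with respect to $\rho$. The purpose of (11) is that the conditional mean of *any* function of $T_{v,i}$ is affine in $\bar\Phi_v$.

We check (b). The bound on the marginals follows from (11). In the ReLU model, take $Z$ to be the vector of all features. Its density is the product of the factors (11). Each factor is at least $1/2$ and is $\frac12$-Lipschitz in each coordinate. Hence the logarithm of the density is $K$-Lipschitz in each coordinate. Moreover $Y$ is Lipschitz, and $\operatorname{Var}Y\le1$ by independence.

Next we bound the clipping error. By (10), $\Phi_v=0$ when all $T_j$ coincide. In the independent case, $\sqrt m\,\Phi_v$ is a sum of $m$ independent variables in $[-1,1]$, and it has mean zero by (10). Hence $\mathbb E\Phi_v^4\le7$, and $\mathbb E(\Phi_v-\bar\Phi_v)^2\le7/\Lambda^2$. Writing $\Delta^x=\sum_vx_v(\Phi_v-\bar\Phi_v)$, we obtain

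$$\|\Delta^x\|_{L^2}\le\frac3\Lambda\sum_v|x_v|\le\tau|x|_\mu . \tag{12}$$

**Step 3: the test.** Given a network $f=\sum_jg_j(T_j)+\sum_{v,i}g_{v,i}(T_{v,i})$, define

$$x_v=-\frac1{2\Lambda}\sum_i(-1)^i\rho(g_{v,i}\psi). \tag{13}$$

Let $\bar x$ be $x/R$ with each coordinate clipped at $1$. Call $f$ *balanced* if

$$\mathcal W_1\big(\mathcal L(\xi_I^{\bar x}),\mathcal L(-\xi_I^{\bar x})\big)\le\alpha,\qquad I\text{ uniform on }B .$$

For a network with rational parameters, the integrals in (13) are finite sums, or integrals of quadratic polynomials over polytopes of fixed dimension. They can be computed exactly in polynomial time, and the distance is the value of a linear program. Property (ii) follows from Lemma 4.1(ii).

**Step 4: decomposition of the risk.** Put

$$r_j=\sqrt m\,g_j-g_0-G_j^x,\qquad S=m^{-1/2}\sum_jr_j(T_j),\qquad c_f=\sum_{v,i}\rho(g_{v,i}).$$

By (11) and (13), the conditional mean of $\sum_{v,i}g_{v,i}(T_{v,i})$ given $T_B$ is $c_f-\sum_vx_v\bar\Phi_v$. Since $Y$ is a function of $T_B$,

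$$\mathcal R(f)=\mathbb E\operatorname{Var}(f\mid T_B)+\mathbb E(c_f+S+\Delta^x)^2 . \tag{14}$$

**Step 5: proof of (i).** Take $x$ from Lemma 4.1(i). In each orbit, either none of the vectors $\xi_j^x$ is a codeword, or every codeword occurs exactly once. In the second case define $s(j)$ by $\xi_j^x=\chi_{s(j)}$. In the first case let $s$ be any bijection from the orbit to $\mathbb F$. Set

$$g_j=m^{-1/2}\phi_{s(j)},\qquad g_{v,i}=-(-1)^i\,\frac{\Lambda x_v}{\omega L_v}\,\phi^\circ .$$

The squares of the weights of the $g_{v,i}$ sum to $\sum_v\Lambda^2/(\omega^2L_v)\le\tau/\omega^2$. The squares of all weights sum to at most $\vartheta^2+\tau/\omega^2\le1$, so this is a reference network.

For this network, (13) returns $x$, and $c_f=0$ because every $L_v$ is even. By (10), $\sum_jr_j=0$. Hence $S$ vanishes when all $T_j$ coincide, and has mean zero in the independent case. Also $r_j=0$ outside a fraction $\alpha$ of the blocks, and $|r_j|\le q+1$ always. Thus $\mathbb ES^2\le\alpha(q+1)^2\le\tau$. By (12) and (14),

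$$\mathcal R(f)\le\tau/\omega^2+(\sqrt\tau+\tau)^2\le\delta .$$

**Step 6: consequences of small risk.** Let $f$ be any network with $\mathcal R(f)\le2$. Since the densities (11) are at least $1/2$,

$$\operatorname{Var}(f\mid T_B)\ge\frac12\sum_{v,i}\operatorname{Var}_\rho(g_{v,i})\ge\frac12\sum_{v,i}\rho(g_{v,i}\psi)^2\ge\sum_v\frac{2\Lambda^2x_v^2}{L_v}\ge\frac\tau2|x|_\mu^2 .$$

Therefore $|x|_\mu^2\le4/\tau$, and (12) gives $\|\Delta^x\|_{L^2}\le2\sqrt\tau$.

Write $r_j^\circ=r_j-\rho(r_j)$. We bound $\operatorname{Var}S$ from below by conditioning on which of the two laws of $T_B$ was used, and from above by (14). This gives

$$(1-\tau)\,\frac1m\sum_j\|r_j^\circ\|_\rho^2+\kappa\Big\|\frac1m\sum_jr_j^\circ\Big\|_\rho^2\le\operatorname{Var}S\le\big(\sqrt{\mathcal R(f)}+2\sqrt\tau\big)^2 . \tag{15}$$

**Step 7: proof of (iii) and (a).** Suppose in addition that $f$ is balanced. Then there is a coupling $(I,J)$ of two uniform blocks with $\mathbb E|\xi_I^{\bar x}+\xi_J^{\bar x}|_1\le\alpha$.

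Let $\Omega$ be the event that all variables of both blocks satisfy $|x_v|\le R$, and that $R\,|\xi_I^{\bar x}+\xi_J^{\bar x}|_1\le\tau$. A uniform block contains a variable with $|x_v|>R$ with probability at most $q|x|_\mu^2/R^2\le4q/(\tau R^2)$. By Markov's inequality and (9), $\mathbb P(\Omega^c)\le\tau$. On $\Omega$ we have $|G_I^x+G_J^x|\le\tau$ pointwise.

Define

$$\tilde g=\tfrac12\big(\sqrt m\,(g_I+g_J)-\rho(r_I+r_J)\big)\mathbf 1_\Omega\ \in\ \operatorname{span}(1,g_I,g_J).$$

By the definition of $r_j$,

$$\tilde g-g_0=\tfrac12(r_I^\circ+r_J^\circ)\mathbf 1_\Omega+\tfrac12(G_I^x+G_J^x)\mathbf 1_\Omega-g_0\mathbf 1_{\Omega^c}. \tag{16}$$

Since $I$ and $J$ are uniform, the mean squared norm of the first term is at most $m^{-1}\sum_j\|r_j^\circ\|_\rho^2$. The other two terms together have mean squared norm at most $\tau^2+\tau$. By (15), with an absolute constant $C$,

$$\big(\mathbb E\|\tilde g-g\|_\rho^2\big)^{1/2}\le\sqrt{\mathcal R(f)}+C\sqrt\tau+\delta/10 .$$

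For small $\tau$ this proves (iii).

Finally let $\kappa=1/\tau$. The mean of $\frac12(r_I^\circ+r_J^\circ)$ is $m^{-1}\sum_jr_j^\circ$, whose norm is at most $C\sqrt\tau$ by (15). Inserting the factor $\mathbf 1_\Omega$ changes this mean by at most $C\sqrt\tau$, by the Cauchy–Schwarz inequality and (15). Taking expectations in (16) gives

$$\|\mathbb E\tilde g-g\|_\rho\le C\sqrt\tau+\delta/10\le\delta ,$$

which is (a). ∎

### A.3. Proof of the results in Section 4.2

**Proof of Lemma 4.4.** Write $\mathcal D_0=\{\phi_1,\dots,\phi_N\}$ and $f_W=\sum_{k,i}W_{ki}\phi_i(T_k)$. The set

$$\mathcal K=\Big\{W\in\mathbb R^{K\times N}:\sum_k|W_{k\cdot}|_1^2\le1\Big\}$$

is convex, lies in the Euclidean unit ball, and contains the weights of all reference networks over $\mathcal D_0$. On $\mathcal K$ we have $|f_W|\le\sqrt K$. So the stochastic gradient of the convex function $W\mapsto\mathcal R(f_W)$ has norm at most $4K\sqrt N$.

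After $n$ steps from the origin, projected stochastic gradient descent with averaging has expected error at most $4K\sqrt{N/n}$ [19]. Each projection is a convex program that can be solved to the required precision in polynomial time. Take $A_k=|W_{k\cdot}|_1$.

For a fixed data point, $\tilde f-f$ is a sum of independent centred terms. Hence

$$\mathbb E[\mathcal R(\tilde f)\mid f]=\mathcal R(f)+\sum_kA_k^2\int\operatorname{Var}\tilde g_k(t)\,\mathcal L(T_k)(dt),$$

which implies (4). ∎

**Proof of Lemma 4.5.** If $M<8$, sample one signed neuron; the variance is at most one. Otherwise let $n=\lfloor M/8\rfloor\ge M/16$, and write $g(t)=\int\sigma(t-s)\,\nu(ds)$, where $\nu$ is finitely supported and has total variation at most one.

Cut each of $\nu^+$ and $\nu^-$ into at most $2n$ consecutive pieces, splitting atoms where necessary. Do this so that each piece has mass at most $1/n$ and lies in an interval of length at most $1/n$. For each sign, these intervals have disjoint interiors.

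Each piece is a convex combination of nonnegative measures on its support that have at most two atoms and the same mass and first moment. These are the vertices of a polytope, and the combination can be found in polynomial time. Sample one such measure for each piece, independently. The result is unbiased and has at most $8n\le M$ neurons.

To the left of its interval, a piece contributes zero. To the right, its contribution depends only on its mass and first moment. Inside the interval, its contribution lies in $[0,n^{-2}]$ and so has variance at most $n^{-4}/4$. Each $t$ is interior to at most one interval of each sign. Therefore $\operatorname{Var}\tilde g(t)\le n^{-4}\le(16/M)^4$. ∎
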